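# Time Series Prediction with Bounded Differences: Sharp Regret, Tilings, and the Limits of Linear Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time series prediction game of Koolen, Malek, Bartlett and Abbasi-Yadkori when the comparator pays $\lambda$ times its squared increments and a differencing filter $v$ maps the data into the unit ball of $\mathbb R^d$. For fixed $v$ and $d$, as $\lambda\to\infty$ and $T/\sqrt\lambda\to\infty$, we show that the minimax regret is $(\kappa_d(v)+o(1))T/\sqrt\lambda$. Here $\kappa_d(v)$ is the largest variance of a stationary martingale difference sequence that obeys the data constraint. For $d\ge2$ the best linear strategy has constant $1/\|v\|_2^2$. For scalar data and integer filters, $\kappa_1(v)=1/\|v\|_2^2$ exactly when the nonzero coefficients are $\pm1$ and their support tiles the integers. For $q$-th differences with $d\ge 2$, linear strategies are asymptotically minimax if $d>q$, but not if $q\ge C_0d^2$ for an absolute constant $C_0$. Finally, we determine the behavior of the coefficient recursion of Koolen et al. for every difference order $q\ge2$ in the same regime. It oscillates, and the resulting algorithm exceeds the minimax regret by a factor $\Omega(4^q/q^{3/2})$.

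## 1 Introduction

For many time series it is easier to bound a difference of the data than the data itself. A vehicle may travel arbitrarily far, but its acceleration is limited. Seasonal series are routinely differenced once at lag one and once at the length of the season.

Koolen, Malek, Bartlett and Abbasi-Yadkori [1] formulated a regret game that accommodates such constraints. A concrete instance is prediction with bounded acceleration:

$$
\min_{a_1}\max_{x_1}\cdots\min_{a_T}\max_{x_T}\ \sum_{t=1}^T\|a_t-x_t\|^2-\min_{\hat a}\Big\{\sum_{t=1}^T\|\hat a_t-x_t\|^2+\lambda\sum_{t=1}^{T+1}\|\hat a_t-\hat a_{t-1}\|^2\Big\},\tag{1}
$$

subject to $\|x_t-2x_{t-1}+x_{t-2}\|\le1$. They derived a linear strategy from a backward recursion, proved it minimax under a side condition, and bounded its regret without that condition. For norm-bounded data they obtained the order $T/\sqrt\lambda$. For higher-order constraints they observed negative and oscillating coefficients, and left open both the stability of the recursion and the behavior of the minimax regret.

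We answer these two questions for the regularizer in (1), in the regime $1\ll\lambda\ll T^2$. For bounded acceleration, the coefficients of $T/\sqrt\lambda$ are as follows.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| Regret bound of [1] | $1/4$ | $1/4$ |
| Worst-case regret of the algorithm of [1] | at least $7/32$ | at least $7/32$ |
| Minimax regret | in $[1/8,\,1/7]$ | $1/6$ |

The gap grows exponentially with the order. For $q$-th differences, $q\ge2$, the algorithm's constant is $\Theta(1/q)$, while the minimax constant is $\Theta(\sqrt q\,4^{-q})$ in every dimension.

The table also shows that the minimax constant depends on the dimension, whereas the solution in [1] does not. We trace this to a packing problem. The adversary wants to inject as much unpredictable noise as possible, and each injection uses up part of the constraint in several later rounds. With enough dimensions the injections can be made orthogonal. On the line, for an integer filter, a perfect packing must be a tiling. For example, the seasonal filter $(1-z)(1-z^s)$ has scalar minimax constant $1/4$ when $s=12$ and a strictly smaller constant when $s=7$. In each fixed dimension $d\ge2$, differences of high enough order cannot be packed perfectly either, and only a nonlinear learner can exploit this.

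### 1.1 Related Work

Regret against slowly moving linear predictors goes back to Herbster and Warmuth [2]. Moroshko and Crammer [3] treat squared-increment penalties by a last-step minimax method. The closest work is [1], whose game and algorithm we analyze.

Regret-optimal filtering and control [4, 5] measure disturbances by their total energy. In that model, Sabag et al. [5] show that nonlinear controllers cannot improve on linear ones. Our constraints apply in each round separately. Baby and Wang [6] show that linear forecasters are suboptimal over total variation classes, whereas our loss, penalty and constraints are all quadratic. Fiechtner and Blanchet [7] separate affine from nonlinear policies in distributionally robust control, and show under suitable assumptions that the gap there vanishes with the horizon. Our separation is in the leading term.

Several tools are borrowed. Lemma 1 is the Kalman innovations decomposition, a case of the ridge regression identity of Zhdanov and Kalnishkan [8]. The passage to a stochastic adversary follows Abernethy et al. [9], and adversaries that move orthogonally to the past appear in [10]. For background on tilings of the integers, see [11].

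**Outline.** Section 2 defines the game and diagonalizes the offline loss. Section 3 introduces the packing problem, and Section 4 shows that it determines the minimax regret. Section 5 studies the role of the dimension. Section 6 analyzes the recursion of [1], and Section 7 lists open problems.

## 2 The Game and Its Offline Value

A *differencing filter* is a real polynomial $v(z)=\sum_{j=0}^qv_jz^j$ with $v_0=1$, $v_q\ne0$ and $v(1)=0$. We put $v_j=0$ for other $j$ and write
$$
(v*x)_t=\sum_jv_jx_{t-j},\qquad W=\sum_jv_j^2 .
$$
The $q$-th difference is $\Delta^q=(1-z)^q$, for which $W=\binom{2q}q$. Finite sequences are extended by zero.

In round $t=1,\dots,T$ the learner predicts $a_t\in\mathbb R^d$. The adversary then picks $x_t\in\mathbb R^d$ such that $y_t:=(v*x)_t$ has norm at most one. The regret is $\sum_t\|a_t-x_t\|^2-L^*$, where $L^*$ is the inner minimum in (1) with $\hat a_0=\hat a_{T+1}=0$.

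Let $\mathcal R^*$ be the minimax regret. Let $\mathcal R^*_{\rm lin}$ be the minimax regret over *linear* strategies, in which each $a_t$ is an affine function of $x_1,\dots,x_{t-1}$. The coefficients may be matrices depending on $t$, $T$ and $\lambda$.

Set $\varepsilon=\lambda^{-1/2}$. All limits are taken with $v$ and $d$ fixed and
$$
\varepsilon\to0,\qquad \varepsilon T\to\infty. \tag{2}
$$
Constants in $O(\cdot)$ may depend on $v$.

Let $n_t=T+1-t$ and $\psi(p)=p/(1+p)$. Define $f_0=0$, $f_t=\psi(f_{t-1}+1/\lambda)$, and
$$
F_t=\Big(\frac1{f_t}+\frac\lambda{n_t}\Big)^{-1},\qquad k_t=\sum_{s<t}F_s\frac{n_t}{n_s}e_s,\qquad e_t=x_t-k_t. \tag{3}
$$
The map from $x$ to its *innovations* $e$ is linear and unit lower triangular, so either sequence determines the other causally.

**Lemma 1.** *For all data, $L^*=\sum_t(1-F_t)\|e_t\|^2$.*

*Proof.* It suffices to take $d=1$. Solving the least squares problem gives $L^*=x^{\mathsf T}(I-(I+\lambda K)^{-1})x$, where $K$ is tridiagonal with entries $-1,2,-1$ [1, Theorem 1]. This matrix is the inverse of $I+(\lambda K)^{-1}$. The latter is the covariance of $\theta$ plus standard Gaussian noise, where $\theta$ is a random walk with $N(0,1/\lambda)$ steps, started at $\theta_0=0$ and conditioned on $\theta_{T+1}=0$. Hence $L^*$ is the sum of the squared one-step prediction errors in this model, each divided by its variance.

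Without the conditioning, $\theta_t$ has variance $f_t$ given the first $t$ observations. The conditioning adds precision $\lambda/n_t$, so the variance becomes $F_t$. As the noise has unit variance, the Kalman gain is also $F_t$, and the prediction error has variance $1/(1-F_t)$. For $t>s$, the mean of $\theta_t$ given $\theta_1,\dots,\theta_s$ is $\theta_sn_t/n_s$. The one-step prediction is therefore $k_t$. $\square$

**Lemma 2.** *We have $0<F_t\le\varepsilon$, and $|\log(F_{t+1}/F_t)|\le1/\min(t,T-t)$ for $1\le t<T$. Under (2), $\sum_t|F_t-\varepsilon|=o(\varepsilon T)$, and $\lambda F_{T+1-n}\to n$ for each fixed $n\ge 1$.*

*Proof.* The $f_t$ increase to the positive solution $f$ of $f^2=(1-f)/\lambda$, so $f\le\varepsilon$ and $f/\varepsilon\to1$. Since $\psi$ is increasing and 1-Lipschitz, the increments of $f_t$ are nonincreasing. Thus $1\le f_{t+1}/f_t\le1+1/t$. Together with $n_t/n_{t+1}=1+1/(T-t)$, this gives the ratio bound.

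Next, $f-f_t=(1-f)(1-f_t)(f-f_{t-1})$, so $f_t\ge f(1-(1-f)^t)$. Hence $f_t/\varepsilon\to1$ when $\varepsilon t\to\infty$, and $F_t/\varepsilon\to1$ when also $\varepsilon n_t\to\infty$. Both limits follow. $\square$

We will also need that $k$ moves slowly. By (3),
$$
k_{t+1}-k_t=F_te_t-Z_t,\qquad Z_t:=\sum_{s\le t}\frac{F_se_s}{n_s}. \tag{4}
$$
Because $1-z$ divides $v$, each $(v*k)_t$ is a fixed linear combination of $q$ such increments.

## 3 Packing Martingale Differences

Call a stationary martingale difference sequence $(\xi_t)_{t\in\mathbb Z}$ in $\mathbb R^d$ *admissible* if $\|(v*\xi)_t\|\le1$ almost surely. Call it *tight* if equality holds almost surely. When discussing such a sequence, we write $y=v*\xi$ and let $\mathbb E_t$ denote expectation given $(\xi_s)_{s\le t}$. Define
$$
\kappa_d(v)=\sup\{\mathbb E\|\xi_0\|^2:\ \xi\text{ admissible}\}.
$$

Since $\xi_t=y_t-\mathbb E_{t-1}y_t$, admissible sequences are bounded by 2. The martingale property says that $\mathbb E[\xi_tg(\xi_{t-1},\dots,\xi_{t-m})]=0$ for all $m$ and all continuous $g$. It is therefore preserved by weak limits of uniformly bounded sequences, and the supremum is attained by compactness. Orthogonality gives $\mathbb E\|y_0\|^2=W\,\mathbb E\|\xi_0\|^2$, so
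$$
\kappa_d(v)\le1/W,\quad\text{with equality if and only if a tight sequence exists.} \tag{5}
$$

Neither stationarity nor exact feasibility is essential.

**Lemma 3.** *Consider uniformly bounded martingale difference sequences in $\mathbb R^d$ whose lengths $T$ tend to infinity. If $\frac1T\sum_{t\le T}\mathbb E(\|(v*\xi)_t\|-1)_+\to0$, then $\limsup\frac1T\sum_{t\le T}\mathbb E\|\xi_t\|^2\le\kappa_d(v)$.*

*Proof.* Shift each sequence by an independent uniform time in $\{1,\dots,T\}$. This preserves the martingale property. Take a weak limit along a subsequence that realizes the limsup. The limit is stationary, is a martingale difference sequence, and satisfies $\mathbb E(\|(v*\xi)_0\|-1)_+=0$. It is thus admissible, and its variance is the limsup. $\square$

## 4 The Sharp Minimax Regret

**Theorem 4.** *For every differencing filter $v$ and every $d\ge1$, under (2),*
$$
\mathcal R^*=(\kappa_d(v)+o(1))\frac T{\sqrt\lambda}\qquad\text{and}\qquad \mathcal R^*_{\rm lin}\le\Big(\frac1W+o(1)\Big)\frac T{\sqrt\lambda}.
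$$
*For $d\ge2$ the second relation is an equality.*

The reason is that unpredictable variance earns the adversary about $\varepsilon$ per unit, while a predictable departure from $k_t$ costs it about one per unit. A good adversary must therefore make its innovations nearly a martingale difference sequence.

*Proof of the upper bounds.* Consider either the class of continuous strategies or the class of linear strategies. Both are convex, the regret is convex in the strategy, and the feasible data form a compact set. By Sion's minimax theorem, the value for the class equals the maximum, over laws on feasible data, of the infimum of the expected regret. Fix a maximizing law.

Let $H_t$ be the $L^2$ closure of the predictions available in round $t$. It consists of all square-integrable functions of the past in the first case, and of the affine ones in the second. Let $\mu_t$ be the projection of $x_t$ on $H_t$, and put
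$$
\xi_t=x_t-\mu_t,\qquad \beta_t=\mu_t-k_t\in H_t .
$$
The $\xi_t$ are mutually orthogonal, and $e_t=\xi_t+\beta_t$ is an orthogonal sum. Since $x_t-y_t\in H_t$, we have $\mathbb E\|\xi_t\|^2\le1$.

Write $|\xi|_T^2=\frac1T\sum_{t\le T}\mathbb E\|\xi_t\|^2$. By Lemma 1 the value is
$$
\sum_t\big(F_t\,\mathbb E\|\xi_t\|^2-(1-F_t)\mathbb E\|\beta_t\|^2\big)\le T\big(\varepsilon|\xi|_T^2-(1-\varepsilon)|\beta|_T^2\big). \tag{6}
$$
The value is nonnegative, as the zero sequence shows. Hence $|\beta|_T^2=O(\varepsilon)$ and $|e|_T=O(1)$.

The dual Hardy inequality $\sum_m(\sum_{n\ge m}\alpha_n/n)^2\le4\sum_n\alpha_n^2$, applied in reversed time, gives $|Z|_T\le2\varepsilon|e|_T$. So $|v*k|_T=O(\varepsilon)$ by (4). As $x=\xi+\beta+k$, we obtain
$$
|y-v*\xi|_T\to0. \tag{7}
$$

For the linear class, orthogonality and (7) give $W(|\xi|_T^2-q/T)\le|v*\xi|_T^2\le1+o(1)$. For the continuous class, $\xi_t=y_t-\mathbb E[y_t\mid x_1,\dots,x_{t-1}]$ is a martingale difference sequence bounded by 2. Lemma 3 and (7) then give $|\xi|_T^2\le\kappa_d(v)+o(1)$. Substituting in (6) proves both bounds. $\square$

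*Proof of the lower bounds.* Call a sequence *white* if $\mathbb E\xi_t=0$ and $\mathbb E\xi_s\xi_t^{\mathsf T}=0$ for $s\ne t$. Let $\xi$ be stationary and white, with $\|\xi_t\|\le B$ and $\|(v*\xi)_t\|\le1$. We turn it into feasible data.

Fix $\delta\in(0,1)$. For a large enough $N$ there is a function $\phi:\mathbb Z\to[0,1-\delta]$ such that

- $\phi$ is supported in $[1,N-q]$;
- $\phi_t=1-\delta$ for at least $(1-\delta)N$ values of $t$;
- $|\phi_t-\phi_{t-1}|\le\delta/(2qB\|v\|_1)$ for all $t$.

Then $v*(\phi\xi)$ is supported in $[1,N]$ and has norm at most $1-\delta/2$ everywhere.

Generate the innovations $e$ by concatenating independent copies of the block $(\phi_t\xi_t)_{t=1}^N$. If $\|Z_t\|>\sqrt\varepsilon$ at the end of a block, set all later innovations to zero. Then $\|Z_t\|\le\sqrt\varepsilon+NB\varepsilon$ always, so $v*k\to0$ uniformly by (4). The data $x=e+k$ are therefore feasible for small $\varepsilon$. Without the stopping rule we would have $\mathbb E\|Z_t\|^2\le\varepsilon^2B^2\sum_nn^{-2}$. By Kolmogorov's inequality, the probability of stopping is at most $2B^2\varepsilon$.

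The blocks are centered and independent, and stopping depends only on earlier blocks. Hence $e$ is white, and it is a martingale difference sequence if $\xi$ is. It follows that $\mathbb E\|a_t-x_t\|^2\ge\mathbb E\|e_t\|^2$ for every linear strategy, and for every strategy in the martingale case. By Lemmas 1 and 2 the expected regret is at least
$$
\sum_tF_t\,\mathbb E\|e_t\|^2\ge\big((1-\delta)^3\,\mathbb E\|\xi_0\|^2-o(1)\big)\varepsilon T .
$$
Taking an optimal admissible $\xi$ and letting $\delta\to0$ proves the bound on $\mathcal R^*$.

For $\mathcal R^*_{\rm lin}$ with $d\ge2$, identify a plane with $\mathbb C$ and put $S(\omega)=|v(e^{-i\omega})|^2+\delta$. Draw $\omega\in[-\pi,\pi]$ with density $S(\omega)/(2\pi(W+\delta))$, draw an independent uniform phase $\theta$, and set
$$
\xi_t=S(\omega)^{-1/2}e^{i(\omega t+\theta)} .
$$
This sequence is bounded and stationary, and $|(v*\xi)_t|\le1$. Moreover $\mathbb E\xi_t=\mathbb E\xi_s\xi_t=0$ and $\mathbb E\xi_s\bar\xi_t=\mathbf 1\{s=t\}/(W+\delta)$. So it is white with variance $1/(W+\delta)$, and we again let $\delta\to0$. $\square$

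## 5 The Role of the Dimension

By (5) and Theorem 4, the minimax constant equals $1/W$ exactly when a tight sequence exists. For $d\ge2$, this is also exactly when linear strategies are asymptotically minimax.

### 5.1 Scalar data and tilings

A finite set $S$ *tiles* $\mathbb Z$ if its translates $t+S$, with $t$ ranging over some set $A$, partition $\mathbb Z$.

**Theorem 5.** *Suppose every nonzero coefficient of $v$ has absolute value at least one, as holds for integer filters. Then $\kappa_1(v)=1/W$ if and only if all nonzero coefficients are $\pm1$ and $S=\{j:v_j\ne0\}$ tiles $\mathbb Z$.*

*Proof.* Given such a tiling, put independent random signs on $A$ and zeros elsewhere. Each $(v*\xi)_t$ has exactly one nonzero term, which is $\pm1$. The set $A$ has density $1/|S|=1/W$, so Lemma 3 gives $\kappa_1(v)\ge1/W$.

Conversely, let $\xi$ be tight, so that $y_t=\pm1$. Call round $t$ *active* if $|\mathbb E_{t-1}y_t|<1$. In an inactive round $\xi_t=0$, so each round is active with positive probability. Given the past, in an active round $\xi_t$ takes two values at distance 2, each with positive probability.

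Let $t$ be active and $j\in S$. Then
$$
\mathbb E_ty_{t+j}=\mathbb E_{t-1}y_{t+j}+v_j\xi_t
$$
takes two values in $[-1,1]$ at distance $2|v_j|\ge2$. This forces $|v_j|=1$ and $\mathbb E_ty_{t+j}=\pm1$, while $|\mathbb E_{t-1}y_{t+j}|<1$.

A martingale in $[-1,1]$ that reaches an endpoint stays there. So for each $s$, almost surely at most one active $t$ has $s-t\in S$. At least one does, because $y_s\ne0$. The translates of $S$ by the active rounds therefore partition $\mathbb Z$. $\square$

**Corollary 6.** *For $v=(1-z)(1-z^s)$ with $s\ge2$, we have $\kappa_1(v)=1/4$ if $s$ is even and $\kappa_1(v)<1/4$ if $s$ is odd.*

*Proof.* The support $\{0,1,s,s+1\}$ consists of two dominoes at distance $s$. In a domino tiling of $\mathbb Z$ all left endpoints have the same parity, so a tiling requires $s$ to be even. For even $s$, take $A=\{0,2,\dots,s-2\}+2s\mathbb Z$. $\square$

### 5.2 Where linear prediction fails

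**Theorem 7.** *If $d\ge q+1$, then $\kappa_d(v)=1/W$ for every differencing filter of degree $q$. For each $q\ge2$ this is best possible: $v=1+z+\dots+z^{q-1}-qz^q$ has $\kappa_d(v)<1/W$ for all $d\le q$.*

*Proof.* For the first claim, cycle through $q+1$ orthogonal vectors of length $W^{-1/2}$, with independent signs and a uniform starting phase. This sequence is tight.

Now let $\xi$ be tight for the stated filter. For $k\ge0$,
$$
1=\|\mathbb E_ty_{t+k}\|^2+\sum_{0\le j<k}v_j^2\,\mathbb E_t\|\xi_{t+k-j}\|^2. \tag{8}
$$
The first term vanishes for $k>q$. Thus $s_i=\mathbb E_t\|\xi_{t+i}\|^2-1/W$ is a bounded sequence with $q^2s_i=-(s_{i+1}+\dots+s_{i+q})$ for $i\ge1$. Taking suprema gives $s_i=0$.

By (8), each $\|\mathbb E_ty_{t+k}\|$ is then deterministic. The case $k=q$ shows that $\|\xi_t\|$ is deterministic too, so it equals $W^{-1/2}$. For $0\le k<q$, expanding the square of $\mathbb E_ty_{t+k}=\mathbb E_{t-1}y_{t+k}+v_k\xi_t$ shows that $\langle\xi_t,\mathbb E_{t-1}y_{t+k}\rangle$ is deterministic. It has mean zero, so it vanishes.

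The $q$ vectors $\mathbb E_{t-1}y_{t+k}$ are an invertible triangular transformation of $\xi_{t-1},\dots,\xi_{t-q}$. Hence any $q+1$ consecutive terms of $\xi$ are orthogonal and nonzero, and $d\ge q+1$. $\square$

The filter in Theorem 7 was designed for the purpose. The next result, proved in Appendix A.1, gives a separation for ordinary differences, with a gap that does not shrink as $q$ grows.

**Theorem 8.** *There is an absolute constant $C_0$ such that, for all $d\ge1$ and $q\ge C_0d^2$,*
$$
\kappa_d(\Delta^q)\le\big(1-e^{-C_0d^2}\big)\binom{2q}q^{-1}.
$$
*If also $d\ge2$, then $\lim\mathcal R^*/\mathcal R^*_{\rm lin}\le1-e^{-C_0d^2}$ under (2).*

The gain from nonlinearity is bounded for these filters, and at low orders we can locate the critical dimension exactly. The proof is in Appendix A.2.

**Theorem 9.** *Let $v=\Delta^q$.*

1. *For all $q,d\ge1$, we have $1/(7W)\le\kappa_d(v)\le1/W$.*
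2. *For $q\le3$, we have $\kappa_d(v)=1/W$ if and only if $d>q/2$. The condition $d>q/2$ is also sufficient for every odd $q$.*
3. *$1/8\le\kappa_1(\Delta^2)\le1/7$.*

## 6 Instability of the Coefficient Recursion

We recall the algorithm of [1]. Write $X_t=[x_1\cdots x_t]$, and define $u_t$ by $y_t=x_t+X_{t-1}u_t$. Start from $R_T=(I+\lambda K)^{-1}$ and partition $R_t=\begin{pmatrix}A_t&b_t\\b_t^{\mathsf T}&c_t\end{pmatrix}$. Then set
$$
\begin{aligned}
R_{t-1}&=A_t+(b_t-c_tu_t)(b_t-c_tu_t)^{\mathsf T}-c_tu_tu_t^{\mathsf T},& a_t&=X_{t-1}(b_t-c_tu_t)&&\text{if }c_t\ge0,\\
R_{t-1}&=A_t+b_tb_t^{\mathsf T}/(1-c_t),& a_t&=X_{t-1}b_t/(1-c_t)&&\text{if }c_t\le0.
\end{aligned}
$$
Let $d_t=(c_t)_+$ and $c_t^-=d_t-c_t$. Theorem 6 of [1] bounds the regret on feasible data by $\sum_td_t$.

**Theorem 10.** *Let $v=\Delta^q$ with $q\ge2$, let $d\ge1$, and assume (2).*

1. *For every $\delta>0$ there is an $N$ such that, eventually, all $t\in[N,T-N]$ satisfy*
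$$
d_t\le\delta F_t\ \text{ if }t\not\equiv T \pmod q,\qquad |d_t+d_{t-q}-F_t|\le\delta F_t\ \text{ if }t\equiv T\pmod q .
$$
2. *$\sum_td_t=\big(\frac1{2q}+o(1)\big)T/\sqrt\lambda$.*
3. *On some feasible data the algorithm has regret $(\rho_q+o(1))T/\sqrt\lambda$, where*
$$
\rho_q=\frac{1-4^{-q}W}{2q}+4^{-q}\ge\frac5{16q}.
$$

In particular $\rho_2=7/32$. Since $W\ge4^q/(2\sqrt q)$, Theorem 4 shows that the algorithm is asymptotically worse than the best linear strategy by a factor of at least $\frac5{32}4^qq^{-3/2}$.

We first reduce the matrix recursion to a scalar one. Put $w_j=\binom qj^2$, and set $d_s=0$ for $s>T$.

**Lemma 11.** *For $v=\Delta^q$ with $q\ge2$, uniformly in $t$, we have $d_t\le F_t$ and*
$$
c_t=F_t-\sum_{j=1}^qw_jd_{t+j}+O\big(\varepsilon\max_{1\le j\le q}d_{t+j}\big). \tag{9}
$$
*For scalar data, $|a_t-k_t|=O(\varepsilon)\max_s|e_s|$, and the regret equals*
$$
\sum_td_ty_t^2-\sum_tc_t^-(x_t-a_t)^2. \tag{10}
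$$

*Proof.* Take scalar data and let $Q_t=X_t(I-R_t)X_t^{\mathsf T}$, so that $Q_T=L^*$ and $Q_0=0$. In both cases of the recursion, completing the square gives
$$
Q_t+d_ty_t^2=Q_{t-1}+(1+c_t^-)(x_t-a_t)^2. \tag{11}
$$
Summing proves (10). Iterating (11) and using Lemma 1, we get
$$
Q_t=\sum_{s\le t}(1-F_s)e_s^2+J_t,\qquad J_t=\min_{e_{t+1},\dots,e_T}\sum_{s>t}\big((1-F_s)e_s^2+d_sy_s^2\big)\ge0 .
$$
The coefficient of $e_t^2$ in $Q_t$ is $1-c_t$. Thus $F_t-c_t$ is the value of $J_t$ at $e_t=1$ and $e_1=\dots=e_{t-1}=0$. In particular $d_t\le F_t\le\varepsilon$.

By (3), the coefficient of $e_t$ in $y_{t+j}$ is
$$
(1-F_t)v_j+F_t\sum_{i=0}^jv_i\frac{n_{t+j-i}}{n_t}.
$$
For $j\le q$ this is $v_j+O(\varepsilon)$. For $j>q$ it is zero, because $\Delta^q$ annihilates linear functions.

Let $D=\max_{1\le j\le q}d_{t+j}$, and evaluate $J_t$ at the point above. Setting the future innovations $e_{>t}$ to zero gives the value $\sum_{j=1}^qw_jd_{t+j}+O(\varepsilon D)$. For $\varepsilon\le1/2$, any other choice changes the objective by at least $\frac12\|e_{>t}\|^2-O(D)\|e_{>t}\|\ge-O(D^2)$. As $D\le\varepsilon$, this proves (9).

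Finally, $J_t+d_ty_t^2$ is a nonnegative quadratic form in $e_{t-q},\dots,e_t$. Its coefficients are $O(\varepsilon)$, as the choice $e_{>t}=0$ shows. By (11), $a_t-k_t$ is the minimizer over $e_t$ of this form plus $(1-F_t)e_t^2$. This gives the bound on $a_t-k_t$. $\square$

*Proof of Theorem 10.* We run time backward, with $n=T+1-t$ and $p_n=d_t/F_t\in[0,1]$. Note that $w_q=1$ and $w_j\ge w_1=q^2$ for $1\le j<q$.

*The initial steps.* By (9) and Lemma 2, for fixed $n$ we have $\lambda d_{T+1-n}\to D_n$, where $D_n=(n-\sum_{j=1}^qw_jD_{n-j})_+$ and $D_n=0$ for $n\le0$. The solution is
$$
D_{1+2iq}=1+iq,\qquad D_{1+(2i+1)q}=(i+1)q\qquad(i\ge0),
$$
with all other terms zero. Indeed, the listed terms satisfy $D_n+D_{n-q}=n$ and $D_n\ge n/2$. The next $q-1$ terms then vanish because $q^2n/2\ge n+q-1$.

*The pattern persists.* Fix a small $\delta>0$ and a large $N\equiv1\pmod q$. By (9) and Lemma 2, eventually
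$$
p_n=\Big(1-\sum_{j=1}^qw_jp_{n-j}+\eta_n\Big)_+,\qquad|\eta_n|\le\delta, \tag{12}
$$
for $N\le n\le T-N$. All indices below stay in this range. Let
$$
P_i=p_{N+iq},\qquad G_i=\sum_{j=1}^{q-1}w_{q-j}\,p_{N+iq+j},\qquad\theta=q^{-2}\le\tfrac14 .
$$
Then $P_{i+1}=(1-P_i-G_i+\eta)_+$ for some $|\eta|\le\delta$. Each $p$ appearing in $G_i$ is at most $(1+\delta-q^2P_i)_+$. So $G_i=0$ if $P_i\ge\theta+\delta$, and $G_i=O(\delta)$ if $P_i\ge\theta-3\delta$.

We claim that $P_i\ge\theta-3\delta$ for all $i$, so that the errors cannot accumulate enough to destroy the pattern. The initial steps give $P_0,P_1\ge0.4$. Suppose the claim holds up to $i+1$. Then $P_m+P_{m+1}=1+O(\delta)$ for $m\le i$, and
$$
P_{i+2}\ge P_i+G_i-G_{i+1}-2\delta. \tag{13}
$$
If $P_i\ge1/3$, this gives $P_{i+2}\ge1/3-O(\delta)\ge\theta$. Otherwise $i\ge2$ and $P_{i-1},P_{i+1}\ge2/3-O(\delta)$, so $G_{i-1}=G_{i+1}=0$. There are two cases.

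- If $P_i\ge\theta-\delta$, then (13) gives $P_{i+2}\ge\theta-3\delta$.
- If $P_i<\theta-\delta$, then (12) and $G_{i-1}=0$ give $G_i\ge p_{N+iq+1}\ge1-q^2P_i-\delta\ge3\delta$. So $P_{i+2}\ge P_i$ by (13).

This proves the claim. Hence $G_i=O(\delta)$ and $P_i+P_{i+1}=1+O(\delta)$ throughout. Part 1 follows from Lemma 2 after rescaling $\delta$ and enlarging $N$. Part 2 follows by summing, since $\sum_td_t=\varepsilon\sum_np_n+o(\varepsilon T)$.

*The realized regret.* Summing (9) gives $\sum_tc_t=\varepsilon T-(W-1)\sum_td_t+o(\varepsilon T)$. Therefore
$$
\sum_tc_t^-=\Big(\frac W{2q}-1+o(1)\Big)\varepsilon T .
$$
Take data along one axis with innovations $e_t=(2^{-q}-C\varepsilon)(-1)^t$. The coefficients computed in Lemma 11, together with $\|v\|_1=2^q$, show that these data are feasible for a large enough constant $C$. They also give $y_t^2=1-O(\varepsilon)$ for $t>q$. By Lemma 11, $(x_t-a_t)^2=4^{-q}+O(\varepsilon)$. Substituting in (10) yields the constant $\frac1{2q}-4^{-q}(\frac W{2q}-1)=\rho_q$. The final inequality uses $4^{-q}W\le3/8$. $\square$

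## 7 Discussion

For higher-order differences, the strategy of [1] can be improved in two stages. A better linear filter gains a factor exponential in $q$. Nonlinear prediction gains a further factor of at most 7, and this factor exceeds one when $d\ge2$ and $q\ge C_0d^2$. No strategy can improve on the constant $\kappa_d(v)$.

Several questions remain. Our upper bounds come from duality and do not supply an efficient nonlinear strategy. We do not know the exact value of $\kappa_1(\Delta^2)$. Nor have we determined the best linear constant for scalar data, so Theorem 5 does not by itself separate linear from nonlinear strategies. We conjecture that $\kappa_d(\Delta^q)=1/W$ exactly when $d>q/2$. Theorem 9 proves this for $q\le3$, and Theorems 7 and 8 place the critical dimension between order $\sqrt q$ and $q+1$. Finally, we have treated only the squared-increment regularizer.

## A Proofs

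### A.1 Proof of Theorem 8

Let $\xi$ be an optimal admissible sequence, and put $\eta=1-W\kappa_d(\Delta^q)=\mathbb E(1-\|y_0\|^2)$. We show that if $\eta$ is too small, then $2d$ suitably spaced terms of $y$ are nearly orthonormal, which is impossible. In this proof $C$ denotes absolute constants, and $Q=q+1\ge64$.

*Binomial estimates.* Put $m=\lfloor q/2\rfloor$, $M=|v_m|$ and $\gamma(a)=e^{-2a^2/Q}$. For $1\le i\le m$, the ratio $|v_{m-i}/v_{m-i+1}|$ equals $(1-z)/(1+z)$, with $z=(2i-1)/Q$ or $z=2i/Q$. This is at most $e^{-2z}$, and at least $e^{-2.1z}$ when $z\le1/4$. Multiplying, and using symmetry, we get for integers $a\ge0$
$$
|v_{m-a}|,\ |v_{m+a+1}|\le M\gamma(a),\qquad\text{and}\qquad |v_{m-a}|\ge\tfrac12Me^{-2.1a^2/Q}\ \text{ if }a\le Q/8. \tag{14}
$$

*Size of the noise.* The vector $v_m\xi_t$ is an increment of a martingale in the unit ball, so $\|\xi_t\|\le2/M$. Let $\ell=\lceil\sqrt Q\rceil$. By (14), the terms $\xi_{t+1},\dots,\xi_{t+\ell}$ enter $y_{t+m+1}$ with coefficients of size at least $M/C$. Since $\mathbb E_t\|y_{t+m+1}\|^2\le1$,
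$$
\sum_{i=1}^\ell\mathbb E_t\|\xi_{t+i}\|^2\le C/M^2. \tag{15}
$$

Write $Y=y_m=\sum_tv_{m-t}\xi_t$. Splitting the future into blocks of length $\ell$ gives, for $t\ge0$,
$$
\mathbb E_t\|Y-\mathbb E_tY\|^2\le C\sum_{b\ge0}\gamma(t+b\ell)^2\le C\gamma(t)^2 .
$$

Let $h$ be a positive multiple of 10 with $1.1h\le Q/8$. Put $a=0.9h$, $U=\mathbb E_aY$ and $V=Y-U$. From time $a$ on, the martingale $\mathbb E_tY$ has increments at most $\beta$ and remaining conditional variance at most $\beta^2$, where $\beta=C\gamma(a)$. By Doob's inequality, from any stopping time it moves by more than $2\beta$ with conditional probability at most $1/4$. Iterating gives $\Pr(\|V\|>3\beta i)\le4^{-i}$, and so
$$
\mathbb E\|V\|^2\le C\gamma(a)^2,\qquad \mathbb E\|V\|^4\le C\gamma(a)^4. \tag{16}
$$

*Later noise is nearly orthogonal to $U$.* We have
$$
2\langle U,V\rangle+\big(\|V\|^2+1-\|Y\|^2\big)=1-\|U\|^2 .
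$$
The right side is known at time $a$, and $\mathbb E_a\langle U,V\rangle=0$. Hence $4\mathbb E\langle U,V\rangle^2$ is the expected conditional variance of the bracket. By (16) and $0\le1-\|Y\|^2\le1$,
$$
\sum_{t>a}v_{m-t}^2\,\mathbb E\langle U,\xi_t\rangle^2=\mathbb E\langle U,V\rangle^2\le C\big(e^{-6.48h^2/Q}+\eta\big). \tag{17}
$$

Now let $Y'=y_{m+h}$, and let $Y''=\sum_{0.9h<t\le1.1h}v_{m+h-t}\xi_t$ be its central part. On this range of $t$, (14) gives $v_{m-t}^2\ge\frac14M^2e^{-5.1h^2/Q}$, while $v_{m+h-t}^2\le M^2$. Therefore (17) implies
$$
\mathbb E\langle U,Y''\rangle^2\le Ce^{-h^2/Q}+C\eta\,e^{5.1h^2/Q}.
$$
By stationarity and (15), $\mathbb E\|\xi_0\|^2\le C/(\ell M^2)$. Thus (14) gives
$$
\mathbb E\|Y'-Y''\|^2\le\frac C{\ell M^2}\sum_{|j-m|\ge h/10}v_j^2\le C\gamma(h/10-1)^2\le Ce^{-h^2/(50Q)} .
$$
Decompose $\langle Y,Y'\rangle=\langle V,Y'\rangle+\langle U,Y'-Y''\rangle+\langle U,Y''\rangle$ and use $\|U\|,\|Y'\|\le1$. This yields
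$$
\mathbb E\langle y_0,y_h\rangle^2\le Ce^{-h^2/(50Q)}+C\eta\,e^{5.1h^2/Q}. \tag{18}
$$

*The rank bound.* Let $h_0=10\lceil C_1\sqrt Q\rceil$. Choose the absolute constant $C_1$ so that the first term of (18), summed over $h=h_0,2h_0,\dots$, is at most $1/8$. Let $N=2d$. If $q\ge C_0d^2$ with $C_0$ large enough, then $1.1Nh_0\le Q/8$.

The Gram matrix $\Gamma$ of $y_{h_0},\dots,y_{Nh_0}$ has rank at most $d$, so $(\operatorname{tr}\Gamma)^2\le d\sum_{i,j}\Gamma_{ij}^2$. Taking expectations and using Jensen's inequality and (18),
$$
N^2(1-\eta)^2\le d\Big(N+\frac N4+CN^2\eta\,e^{Cd^2}\Big).
$$
That is, $2(1-\eta)^2\le\frac54+Cd\,\eta\,e^{Cd^2}$. This forces $\eta\ge e^{-C_0d^2}$ for large enough $C_0$. The statement about $\mathcal R^*_{\rm lin}$ follows from Theorem 4. $\square$

### A.2 Proof of Theorem 9

*Part 1.* The upper bound is (5). For the lower bound it suffices to take $d=1$. Let $M=\max_j|v_j|$ and $L=\lceil2^q/M\rceil$.

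Along any residue class modulo $L$, the $|v_j|$ sum to at most $M+2^q/L$. Indeed, by unimodality, each term other than the largest is at most the average of the $L$ consecutive coefficients that start from it and run toward the largest, and these blocks are disjoint.

Hence independent signs of size $(M+2^q/L)^{-1}$, placed on a uniformly random residue class, are admissible. With $\tau=LM/2^q\in[1,3/2]$, the reciprocal of their variance is
$$
L(M+2^q/L)^2=(\tau+2+1/\tau)M2^q\le\tfrac{25}6M2^q\le7W .
$$
The last step uses the standard bounds $M\le2^q\sqrt{2/(\pi q)}$ and $W\ge4^q/(2\sqrt q)$.

*Part 2.* Necessity for $q=2,3$ is Theorem 5, and for $q=1$ it is vacuous.

For odd $q$, the symmetry $j\mapsto q-j$ shows that the $v_j^2$ sum to $W/2$ over each parity class. Let $\xi$ vanish in alternate rounds. In the remaining rounds, cycle through $(q+1)/2$ orthogonal vectors of length $\sqrt{2/W}$ with independent signs. With a uniform phase, this sequence is tight.

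It remains to treat $q=d=2$. Multiplying $\xi_t$ by $(-1)^t$ lets us work with the coefficients $(1,2,1)$. Let $r=2-\sqrt3$ and $B^2=1/(1+r)$, and note that $4-r=1/r$ and $(1-r)^2=2r$. For $(a,b)=(\xi_t,\xi_{t-1})$ we maintain
$$
\|a\|,\|b\|\le B,\qquad\|2a+b\|^2=B^2+r\|a\|^2. \tag{19}
$$
This holds initially if $\xi_1$ is a randomly signed vector of length $B$ and $\xi_2=0$.

Given (19), pick a unit vector $\nu$ orthogonal to $(2-2r)a+b$, and let $p=\langle\nu,a\rangle$. Then $\langle\nu,2a+b\rangle=2rp$ and $|p|\le B/(2-2r)$. The equation
$$
\tau^2+4rp\,\tau=r(B^2-\|a\|^2)
$$
has one nonnegative and one nonpositive root. Choose $\tau$ among them with mean zero, and put $\xi_{t+1}=\tau\nu$. Then
$$
\begin{aligned}
\|\tau\nu+2a+b\|^2&=\tau^2+4rp\tau+B^2+r\|a\|^2=1,\\
\|2\tau\nu+a\|^2-r\tau^2&=(\tau^2+4rp\tau)/r+\|a\|^2=B^2 .
\end{aligned}
$$
Also $|4rp|\le(1-r)B$, so $\tau^2\le(1-r)B|\tau|+rB^2$, which gives $|\tau|\le B$. Thus (19) is preserved, and the constraint holds with equality from round 3 on. By orthogonality the average variance tends to $1/6$, and Lemma 3 gives $\kappa_2(\Delta^2)\ge1/6$.

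*Part 3.* Independent signs of size $1/2$ on a random parity class are admissible and have variance $1/8$.

For the upper bound, we use the classical correlation inequality $y_0y_1+y_1y_2+y_0y_2\ge-1$ on $[-1,1]^3$. It holds because the left side is multilinear and the inequality is true at the vertices. An admissible sequence of variance $\sigma^2$ has $\mathbb Ey_0y_1=\mathbb Ey_1y_2=-4\sigma^2$ and $\mathbb Ey_0y_2=\sigma^2$. Hence $7\sigma^2\le1$. $\square$
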